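# The Hessian Index and the Legendre–Fenchel Transform for Products of Positive Definite Quadratic Forms with Bounded Relative Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, and later Lin and Sinnamon, proved that a product of $m$ positive definite quadratic forms on $\mathbb R^n$ is convex when the condition numbers of the associated scaled matrices are small. We assume only that these condition numbers are at most some $K\ge1$, and ask: *how far from convex can the product be?* First, we show that the largest possible number of negative eigenvalues of its Hessian, over all $m$ and $n$, lies between $(K^{1/4}-\sqrt2)^2-1$ and $(K^{1/4}-\sqrt2)^2+33$. It is zero exactly when $K\le17+12\sqrt2$. Second, we determine the optimal constant, uniform in $m$ and $n$, with which such a product satisfies the homogeneous form of the gradient inequality. This gives an error bound for Zhao's formula for the Legendre–Fenchel transform that needs no convexity and holds at every solution of his system of equations.

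**Keywords** Quadratic forms · Condition numbers · Convexity · Index of the Hessian · Legendre–Fenchel transform · Multiplicative programming

## 1 Introduction

Products of convex functions are the objectives of multiplicative programming, and much of the difficulty of that subject comes from the loss of convexity under multiplication. A basic case is

$$f(y)=\prod_{i=1}^m q_{A_i}(y),\qquad q_A(y)=\tfrac12y^TAy,$$

where $m\ge2$ and $A_1,\dots,A_m$ are symmetric positive definite $n\times n$ matrices. Let $\kappa_{ij}$ be the condition number of the scaled matrix $A_j^{-1/2}A_iA_j^{-1/2}$. Zhao [8, Theorem 2.3] proved that $f$ is convex if

$$\kappa_{ij}\le\frac{2m+1+2\sqrt{4m-2}}{2m-3}\qquad\text{for all } i\neq j.$$

Lin and Sinnamon [4] raised this bound to $\big((\sqrt{2m-2}+1)/(\sqrt{2m-2}-1)\big)^2$. For $m=2$ their bound is $17+12\sqrt2$, and they showed that it is then also necessary.

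Convexity also enters the computation of the Legendre–Fenchel transform $f^*(x)=\sup_y\{x^Ty-f(y)\}$. Hiriart-Urruty [2, Question 11] asked for this transform when $m=2$. Zhao answered the question for convex $f$, first for two factors [7] and then for any number [8, Theorem 3.6]. Xia [6] removed the convexity assumption for two factors.

The necessity result of [4] shows that no uniform bound on the $\kappa_{ij}$ above $17+12\sqrt2$ can guarantee convexity. To carry Zhao's theorem further, one must therefore ask: *how much convexity is guaranteed by an arbitrary bound $\kappa_{ij}\le K$?* We give two answers, both independent of $m$ and $n$.

The first counts the directions in which convexity fails. Let $N(K)$ be the largest number of negative eigenvalues of $\nabla^2f(y)$, taken over all $m$, $n$, $y$ and all products with $\kappa_{ij}\le K$. Our main result, Theorem 2.6, determines this number up to an additive constant:

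$$(K^{1/4}-\sqrt2)^2-1\le N(K)\le(K^{1/4}-\sqrt2)^2+33.$$

The theorem also shows that $N(K)=0$ precisely when $K\le(1+\sqrt2)^4=17+12\sqrt2$, so it contains the convexity conditions of [4, 8]. That case is the easy one. The work lies in the range $K>17+12\sqrt2$, where all pairs of factors have to be treated together. As a consequence, the maximum of $f$ over any polytope is attained on a face of dimension at most $N(K)$.

The second answer measures the size of the failure. Theorem 3.1 gives, for every $K$, the best constant $\Gamma(K)$ in the inequality

$$\nabla f(y)^Tz\le 2m\,\Gamma(K)\,f(y)^{1-\frac1{2m}}f(z)^{\frac1{2m}}$$

over the same class of products. It follows that Zhao's formula for $f^*$ is always correct up to the factor $\Gamma(K)^{2m/(2m-1)}$ (Theorem 3.2).

Several ingredients have a history. The number $\log\kappa_{ij}$ is the distance between $A_i$ and $A_j$ in Hilbert's projective metric, and bounding a spectrum by a projective diameter is an idea going back to Birkhoff [1]. Functions whose Hessians have at most $q$ negative eigenvalues are called real $q$-convex; see Pawlaschyk [5] for their maximum principle. Our examples are built on the regular simplex, the extremal set in Jung's theorem [3].

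Section 2 treats the index of the Hessian. Section 3 treats the gradient inequality and the transform, and Section 4 concludes.

## 2 In How Many Directions Can Convexity Fail?

We write $M[x]=x^TMx$, and $|x|$ for the Euclidean norm. The index $\operatorname{ind}M$ of a symmetric matrix is the number of its negative eigenvalues, counted with multiplicity. The symbol $\mathsf E$ denotes the average over all the indices $i,j\in\{1,\dots,m\}$ that occur in an expression, including the pairs $i=j$. The symbol $\mathsf E_i$ denotes the average over $i$ alone.

For $K\ge1$, let $\mathcal P(K)$ be the class of products $f=\prod_{i=1}^mq_{A_i}$, with any $m\ge2$ and $n\ge1$, such that $A_i\succ0$ and $\kappa_{ij}\le K$ for all $i,j$. By the Rayleigh–Ritz theorem, the last condition says that

$$A_i[z]\,A_j[z']\le K\,A_j[z]\,A_i[z']\qquad\text{for all } z,z' \text{ and all } i,j. \tag{1}$$

It is preserved by positive scaling of each $A_i$, by changes of basis and by restriction to subspaces. Put

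$$N(K)=\sup\{\operatorname{ind}\nabla^2f(y): f\in\mathcal P(K),\ y\in\mathbb R^n\}.$$

We begin with a normal form.

**Lemma 2.1** *Let $f\in\mathcal P(K)$ and $y\ne0$, and scale the matrices so that $A_i[y]=1$. Put $T=\{x:\mathsf E\,x^TA_iy=0\}$ and $B_i[x]=A_i[x]-(x^TA_iy)^2$. Then $T=\nabla f(y)^\perp$, $\mathbb R^n=\mathbb Ry\oplus T$, and*

$$\nabla^2f(y)[ty+x]=2mf(y)\big\{(2m-1)t^2+\mathsf E B_i[x]-\mathsf E(x^TA_iy)^2\big\}\qquad(t\in\mathbb R,\ x\in T). \tag{2}$$

*If $\operatorname{ind}\nabla^2f(y)\ge d\ge1$, then there are vectors $a_i\in\mathbb R^d$ and $d\times d$ matrices $B_i\succ0$ such that*

$$\mathsf E a_i=0,\qquad \mathsf E a_ia_i^T=I,\qquad \mathsf E B_i\prec I, \tag{3}$$

*and the forms $Q_i(t,x)=(t+a_i^Tx)^2+B_i[x]$ on $\mathbb R\times\mathbb R^d$ satisfy (1).*

*Proof* The first and second derivatives of $\log f$ at $y$ in a direction $v$ are

$$2m\,\mathsf E\,v^TA_iy\qquad\text{and}\qquad 2m\,\mathsf E\big(A_i[v]-2(v^TA_iy)^2\big).$$

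The first formula identifies $T$ and shows that $y\notin T$. For $v=ty+x$ we have $v^TA_iy=t+x^TA_iy$ and $A_i[v]=(t+x^TA_iy)^2+B_i[x]$. Substituting in $f''/f=(\log f)''+((\log f)')^2$ gives (2).

Each $B_i$ is positive definite on $T$, by the Cauchy–Schwarz inequality. If the index is at least $d$, then (2) gives a $d$-dimensional subspace $L\subset T$ on which $\mathsf E(x^TA_iy)^2-\mathsf EB_i[x]$ is positive definite. Choose a basis of $L$ that is orthonormal for the form $\mathsf E(x^TA_iy)^2$. In this basis, let $a_i$ represent $x\mapsto x^TA_iy$, and let $B_i$ now denote its own restriction to $L$. Then (3) holds, and $Q_i$ is the restriction of $A_i[\cdot]$ to $\mathbb Ry\oplus L$. □

We call a family $(a_i,B_i)$ with these properties a *$(d,K)$-configuration*. For such a family put $r_i=|a_i|$ and $g_{ij}=a_i^Ta_j$. By (3),

$$\mathsf E r_i^2=d,\qquad \mathsf E_ig_{ij}=0,\qquad \mathsf E g_{ij}^2=d,\qquad |\mathsf E c_ia_i|\le(\mathsf E c_i^2)^{1/2} \tag{4}$$

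for all real $c_1,\dots,c_m$. The last inequality holds because $\mathsf E(v^Ta_i)^2=1$ for every unit vector $v$.

The next lemma combines the conditions on all pairs into one inequality.

**Lemma 2.2** *Consider a $(d,K)$-configuration and arbitrary vectors $x_{ij}\in\mathbb R^d$. Put $D_{ij}=(a_i-a_j)^Tx_{ij}$. Then*

$$\mathsf E D_{ij}D_{ji}+\mathsf E\sqrt{B_i[x_{ij}]\,B_j[x_{ji}]}\ \le\ \sqrt K\ \mathsf E B_j[x_{ij}]. \tag{5}$$

*In particular, $\sqrt K>d+1$.*

*Proof* Apply (1) to $Q_i$ and $Q_j$ at $z=(-a_j^Tx_{ij},x_{ij})$ and $z'=(-a_i^Tx_{ji},x_{ji})$. This gives

$$\big(D_{ij}^2+B_i[x_{ij}]\big)\big(D_{ji}^2+B_j[x_{ji}]\big)\le K\,B_j[x_{ij}]\,B_i[x_{ji}].$$

Take square roots. The Cauchy–Schwarz inequality on the left and the arithmetic–geometric mean inequality on the right yield

$$D_{ij}D_{ji}+\sqrt{B_i[x_{ij}]B_j[x_{ji}]}\le\tfrac12\sqrt K\big(B_j[x_{ij}]+B_i[x_{ji}]\big).$$

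Averaging proves (5).

Now take $x_{ij}=a_i$. By (4), $\mathsf ED_{ij}D_{ji}=\mathsf E(r_i^2-g_{ij})(r_j^2-g_{ij})=d^2+d$. By (3), $\mathsf EB_j[a_i]=\mathsf E\operatorname{tr}B_j<d$. Hence $d^2+d<d\sqrt K$. □

The bound $\sqrt K>d+1$ has the correct leading term. To obtain the second term we adapt the vectors $x_{ij}$ to the matrices $B_j$. The following scalar inequality governs the choice.

**Lemma 2.3** *Let $\rho,h>0$ and $s=\min\{2,\rho^2/h^2\}$. Then*

$$4s\rho+2h\sqrt\rho-h^2\Big(\frac{2s^2}{\rho}-1\Big)\ge7\rho-2.$$

*Proof* If $h\ge\rho/\sqrt2$, then $s=\rho^2/h^2$ and the left side equals $2\rho^3/h^2+2h\sqrt\rho+h^2$. By the arithmetic–geometric mean inequality for five terms, this is at least $5\rho^{7/5}$. By convexity, $5\rho^{7/5}\ge7\rho-2$.

If $h\le\rho/\sqrt2$, then $s=2$ and the left side equals $8\rho+2h\sqrt\rho+(1-8/\rho)h^2$. For $\rho\ge8$ this is at least $8\rho$. For $\rho<8$ it is concave in $h$, and the inequality holds at both endpoints $h=0$ and $h=\rho/\sqrt2$. □

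**Lemma 2.4** *If a $(d,K)$-configuration exists and $d\ge128$, then $\sqrt K\ge d+2\sqrt{2d}-18$.*

*Proof* Put

$$\beta=\sqrt{d/2},\qquad S_0=\sqrt{d\beta},\qquad \rho_i=r_i^2/d,\qquad J=\{i:\rho_i\ge1/4\}.$$

Then $\beta\le d/16$, $S_0\le d/4$ and $\mathsf E\rho_i=1$. For $i\in J$ define

$$e_i=\frac{a_i}{r_i},\quad \gamma_i=B_i[e_i],\quad u_i=\frac{B_ie_i}{\sqrt{\gamma_i}},\quad h_i=\sqrt{\frac{\gamma_i}{\beta}},\quad s_i=\min\Big\{2,\frac{\rho_i^2}{h_i^2}\Big\},\quad \nu_i=s_i\sqrt{\frac2{\rho_i}}.$$

For $i\notin J$ let all six quantities be zero. Since $s_i\le2$ and $s_ih_i^2\le\rho_i^2$, for every $i$ we have

$$\nu_i\le4\sqrt2\le\tfrac12\sqrt d,\qquad \nu_ir_i=2\beta s_i\le4\beta,\qquad \nu_i^2\gamma_i\le4\beta\rho_i. \tag{6}$$

Set $S=\mathsf E\,r_i\sqrt{\gamma_i}$ and $W=\mathsf E(\nu_i^2-1)\gamma_i$. By (6), $W\le4\beta$.

For $i\in J$, Lemma 2.3 multiplied by $d\beta$ reads

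$$2\nu_ir_i^3+2S_0r_i\sqrt{\gamma_i}-d(\nu_i^2-1)\gamma_i\ge d\beta(7\rho_i-2).$$

This also holds for $i\notin J$, where the left side is zero and the right side is negative. Therefore

$$2\,\mathsf E\nu_ir_i^3+2S_0S\ge dW+5d\beta. \tag{7}$$

Put $p_{ij}=e_j^Ta_i$. Then $\mathsf E_ip_{ij}=0$, $\mathsf E_ip_{ij}^2\le1$ and $|p_{ij}|\le r_i$. We apply (5) to

$$x_{ij}=a_i-(p_{ij}+\nu_j)e_j=(I-e_je_j^T)a_i-\nu_je_j$$

and estimate its three terms.

*The right side of (5).* By (3), $\mathsf E_iB_j[x_{ij}]=\operatorname{tr}B_j-\gamma_j+\nu_j^2\gamma_j$. Hence

$$\mathsf EB_j[x_{ij}]\le d+W. \tag{8}$$

*The first term of (5).* Let $\omega_j=\nu_j/r_j$ for $j\in J$, and $\omega_j=1$ otherwise. By (6) and the definition of $J$, we have $0\le\omega_j\le1$ and $\omega_jr_j\le\frac12\sqrt d$ for all $j$. Direct substitution, for $j\in J$ and for $j\notin J$, gives

$$D_{ij}=M_{ij}-R_{ij},\qquad M_{ij}=r_i^2+\nu_jr_j,\qquad R_{ij}=p_{ij}^2+\omega_jg_{ij}.$$

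First,

$$\mathsf EM_{ij}M_{ji}\ge d^2+2\,\mathsf E\nu_ir_i^3.$$

Next, by (4) and (6),

$$\begin{aligned}
\mathsf EM_{ji}R_{ij}&=\mathsf Er_j^2p_{ij}^2+\mathsf Er_j^2\omega_jg_{ij}+\mathsf E\nu_ir_ip_{ij}^2+(\mathsf E\nu_ir_ia_i)^T(\mathsf E\omega_ja_j)\\
&\le d+0+4\beta+4\beta\le\tfrac32d.
\end{aligned}$$

Finally, discard the nonnegative terms $p_{ij}^2p_{ji}^2$ and $\omega_i\omega_jg_{ij}^2$ of $R_{ij}R_{ji}$, and use $|g_{ij}|\le r_ir_j$:

$$\mathsf ER_{ij}R_{ji}\ge2\,\mathsf E\,\omega_ig_{ij}p_{ij}^2\ge-\sqrt d\ \mathsf E\,r_jp_{ij}^2\ge-\sqrt d\ \mathsf Er_j\ge-d.$$

Since $\mathsf ED_{ij}D_{ji}=\mathsf EM_{ij}M_{ji}-2\mathsf EM_{ji}R_{ij}+\mathsf ER_{ij}R_{ji}$, we obtain

$$\mathsf ED_{ij}D_{ji}\ge d^2+2\,\mathsf E\nu_ir_i^3-4d. \tag{9}$$

*The second term of (5).* The Cauchy–Schwarz inequality gives $u_iu_i^T\preceq B_i$. Thus $\mathsf Eu_iu_i^T\preceq I$, and the second term is at least $\mathsf E(u_i^Tx_{ij})(u_j^Tx_{ji})$. Here

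$$u_i^Tx_{ij}=r_i\sqrt{\gamma_i}-V_{ij},\qquad V_{ij}=(p_{ij}+\nu_j)\,u_i^Te_j.$$

For each $j$,

$$\mathsf E_i|V_{ij}|\le\big(\mathsf E_i(p_{ij}+\nu_j)^2\big)^{1/2}\big(\mathsf E_i(u_i^Te_j)^2\big)^{1/2}\le\sqrt{1+\nu_j^2}\le6.$$

Regrouping the four factors, we have $V_{ij}V_{ji}=Y_{ij}Y_{ji}$ with $Y_{ij}=(p_{ij}+\nu_j)\,u_j^Te_i$. Hence

$$\mathsf E|V_{ij}V_{ji}|\le\mathsf EY_{ij}^2\le\mathsf E\big(r_i+\tfrac12\sqrt d\big)^2(u_j^Te_i)^2\le\mathsf E\big(r_i+\tfrac12\sqrt d\big)^2\le\tfrac94d.$$

The second term of (5) is therefore at least $S^2-12S-\frac94d$. Moreover,

$$S^2-12S=(S-6)^2-36\ge2S_0(S-6)-S_0^2-36.$$

Since $12S_0\le3d$ and $36\le\frac34d$, it follows that

$$\mathsf E\sqrt{B_i[x_{ij}]B_j[x_{ji}]}\ge2S_0S-d\beta-6d. \tag{10}$$

Insert (8), (9) and (10) in (5), and use (7). The result is

$$\sqrt K\,(d+W)\ge d^2+dW+4d\beta-10d,$$

that is, $(\sqrt K-d)(d+W)\ge d(4\beta-10)$. We have $\sqrt K>d$ by Lemma 2.2, and also $W\le4\beta$ and $4\beta>10$. Consequently

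$$\sqrt K-d\ge\frac{4\beta-10}{1+4\beta/d}\ge(4\beta-10)\Big(1-\frac{4\beta}d\Big)\ge4\beta-18,$$

because $16\beta^2/d=8$. As $4\beta=2\sqrt{2d}$, the proof is complete. □

The next construction shows that both leading terms of Lemma 2.4 are optimal.

**Lemma 2.5** *Let $d\ge1$ be an integer and let $K>(\sqrt d+\sqrt2)^4$. Then some $f\in\mathcal P(K)$ with $m=n=d+1$ has a Hessian of index $d$ at some point.*

*Proof* Put $m=d+1$ and $H=\{x\in\mathbb R^m:\sum_kx_k=0\}$. On $\mathbb R\times H$ consider the positive definite forms

$$Q_i(t,x)=(t+\theta x_i)^2+|x|^2+\gamma x_i^2\qquad(i=1,\dots,m),$$

where $\theta>0$, $\gamma=m(w-1)/d$ and $w=\sqrt{1+d/2}$. At $y=(1,0)$ the space $T$ of Lemma 2.1 is $H$. On $H$, the expression in braces in (2) equals $(m+\gamma-\theta^2)|x|^2/m$. So the index is $d$ whenever $\theta^2>m+\gamma$. By continuity, it suffices to prove that $\kappa_{ij}\le(\sqrt d+\sqrt2)^4$ when $\theta^2=m+\gamma$.

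Fix $i\ne j$ and write $x_i=\sigma+\tau$, $x_j=\sigma-\tau$. Suppose first that $d\ge2$. The other $d-1$ coordinates sum to $-2\sigma$, so $|x|^2\ge2\tau^2+c\sigma^2$ with $c=2m/(d-1)$. Thus

$$\begin{aligned}
\tfrac12(Q_i+Q_j)&\ge(t+\theta\sigma)^2+(c+\gamma)\sigma^2+(\theta^2+2+\gamma)\tau^2,\\
\tfrac12(Q_i-Q_j)&=2\tau\big(\theta(t+\theta\sigma)+\gamma\sigma\big).
\end{aligned}$$

The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$|Q_i-Q_j|\le\chi\,(Q_i+Q_j),\qquad \chi^2=\frac{\theta^2+\gamma^2/(c+\gamma)}{\theta^2+2+\gamma}<1.$$

Therefore $\kappa_{ij}\le k^4$, where $k\ge1$ is defined by $k^2=(1+\chi)/(1-\chi)$. If $d=1$, then $\sigma=0$ and the same argument works with $\chi^2=\theta^2/(\theta^2+2+\gamma)=1/2$. This gives $k=1+\sqrt2$, as required.

For $d\ge2$, substitution of $\theta^2$, $c$ and $\gamma$ gives

$$\Big(k+\frac1k\Big)^2=\frac4{1-\chi^2}=\frac{(m+2+2\gamma)(2m+(d-1)\gamma)}{m+d\gamma}=\frac{2\big(d+1+(d-1)w\big)^2}{d^2}.$$

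Since $(d-1)^2(d+2)=d^3-(3d-2)$, we have

$$(d-1)\sqrt{d+2}\le d^{3/2}-\frac{3d-2}{2d^{3/2}}\le d^{3/2}-\frac1{\sqrt d}.$$

As $\sqrt2\,w=\sqrt{d+2}$, it follows that

$$k+\frac1k\le\sqrt d+\sqrt2+\frac{\sqrt2-1/\sqrt d}{d}\le\sqrt d+\sqrt2+\frac1{\sqrt d+\sqrt2}.$$

The last step uses $(\sqrt2-1/\sqrt d)(\sqrt d+\sqrt2)=1+(d-1)\sqrt{2/d}\le d$. Since $k+1/k$ is increasing for $k\ge1$, we conclude that $k\le\sqrt d+\sqrt2$. □

One more identity is needed. For $b_i,b_j>0$, let $\kappa$ be the condition number of the scaled matrix of the binary forms $(t+a_ix)^2+b_i^2x^2$ and $(t+a_jx)^2+b_j^2x^2$. Dividing the trace of that matrix by the square root of its determinant gives

$$\sqrt\kappa+\frac1{\sqrt\kappa}=\frac{(a_i-a_j)^2+b_i^2+b_j^2}{b_ib_j}. \tag{11}$$

We can now prove the main result.

**Theorem 2.6** *For every $K\ge1$,*

$$(K^{1/4}-\sqrt2)^2-1\ \le\ N(K)\ \le\ (K^{1/4}-\sqrt2)^2+33. \tag{12}$$

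*In addition, $N(K)<\sqrt K-1$ for $K>1$. Finally, $N(K)=0$, meaning that every member of $\mathcal P(K)$ is convex, if and only if $K\le17+12\sqrt2$.*

*Proof* The Hessian vanishes at $y=0$. Suppose that $f\in\mathcal P(K)$ has a Hessian of index $d\ge1$ at some $y\neq0$. Lemmas 2.1 and 2.2 give $d<\sqrt K-1$, which proves the second assertion.

If $d<128$, then

$$(\sqrt d+\sqrt2)^2=d+2+2\sqrt{2d}<\sqrt K+33.$$

If $d\ge128$, Lemma 2.4 gives $(\sqrt d+\sqrt2)^2\le\sqrt K+20$. In both cases,

$$d\le\Big(\sqrt{\sqrt K+33}-\sqrt2\Big)^2\le\sqrt K+35-2\sqrt2\,K^{1/4},$$

which is the upper bound in (12).

The lower bound is trivial when $K^{1/4}\le1+\sqrt2$. Otherwise, Lemma 2.5 shows that $N(K)\ge d$ for every positive integer $d<(K^{1/4}-\sqrt2)^2$. This proves the lower bound, and also that $N(K)\ge1$ for $K>(1+\sqrt2)^4=17+12\sqrt2$.

Finally, let $K\le17+12\sqrt2$, so that $\sqrt K+1/\sqrt K\le6$. If $N(K)\ge1$, there is a $(1,K)$-configuration $(a_i,b_i^2)$ with $b_i>0$. By (11),

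$$(a_i-a_j)^2\le6b_ib_j-b_i^2-b_j^2\le(b_i+b_j)^2.$$

The intervals $[a_i-b_i,a_i+b_i]$ meet pairwise, so they have a common point $\xi$. Then (3) gives

$$1=\mathsf Ea_i^2\le\mathsf E(a_i-\xi)^2\le\mathsf Eb_i^2<1,$$

a contradiction. □

A convex function attains its maximum over a polytope at a vertex. Theorem 2.6 extends this property to every value of $K$.

**Corollary 2.7** *Let $f\in\mathcal P(K)$, let $\ell$ be linear, and let $P\subset\mathbb R^n$ be a nonempty compact polytope. Then $f+\ell$ attains its maximum over $P$ on a face of dimension at most $N(K)$. No smaller integer has this property for all such $f$ and $P$, even with $\ell=0$.*

*Proof* For $\varepsilon>0$, let $y_\varepsilon$ maximize $f+\ell+\varepsilon|\cdot|^2$ over $P$. Let $F$ be the face that contains $y_\varepsilon$ in its relative interior. Then $\nabla^2f(y_\varepsilon)[v]\le-2\varepsilon|v|^2$ for all $v$ parallel to $F$, so $\dim F\le N(K)$. The union of the faces of dimension at most $N(K)$ is compact. It therefore contains a limit point of $y_\varepsilon$ as $\varepsilon\to0$, and this point maximizes $f+\ell$.

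For the last assertion, we may assume $N(K)\ge1$. Choose $f$ and $y$ with index $N(K)$, and take $L\subset\nabla f(y)^\perp$ of dimension $N(K)$ as in the proof of Lemma 2.1. Then $y$ is the only maximizer of $f$ on a sufficiently small cube in $y+L$ centered at $y$. □

**Remark 2.8** Formula (2) gives the elementary bound $\operatorname{ind}\nabla^2f(y)\le\min\{m,n\}-1$, because the subtracted form has rank at most $m-1$ on $T$. The examples of Lemma 2.5 attain it. Thus about $\sqrt K$ factors in about $\sqrt K$ variables already produce the largest possible index, up to an additive constant.

## 3 The Gradient Inequality and the Legendre–Fenchel Transform

For a product $f$ of $m$ positive definite forms and $y\ne0$, define

$$\Gamma_f(y)=\max_{z\ne0}\frac{\nabla f(y)^Tz}{2m\,f(y)^{1-\frac1{2m}}f(z)^{\frac1{2m}}}. \tag{13}$$

With $G=f^{1/(2m)}$, the quotient is $\nabla G(y)^Tz/G(z)$. Taking $z=y$ shows that $\Gamma_f(y)\ge1$.

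The function $f$ is convex if and only if $\Gamma_f\equiv1$. Indeed, if $f$ is convex, then $\nabla f(y)^Tz\le\nabla f(y)^Ty$ whenever $f(z)=f(y)$, and homogeneity gives $\Gamma_f(y)=1$. Conversely, if $\Gamma_f\equiv1$, then $G(z)=\max_{y\ne0}\nabla G(y)^Tz$ is convex, and so is $G^{2m}$.

Put $c_K=\frac12(\sqrt K+1/\sqrt K)$ and

$$\Gamma(K)=\max\big\{p\,e^{(1-p)u}\cos\varphi+(1-p)\,e^{-pu}\cos\psi\big\}, \tag{14}$$

where the maximum is over the compact set of $p\in[0,1]$, $u\ge0$ and $\varphi,\psi\in[0,\pi]$ satisfying

$$\cosh u\le\cos\varphi\cos\psi+c_K\sin\varphi\sin\psi. \tag{15}$$

The choice $u=\varphi=\psi=0$ shows that $\Gamma(K)\ge1$.

**Theorem 3.1** *For every $K\ge1$,*

$$\sup\{\Gamma_f(y):f\in\mathcal P(K),\ y\ne0\}=\Gamma(K).$$

*Moreover, $\Gamma(K)=1$ if and only if $K\le17+12\sqrt2$, and*

$$\Gamma(K)=(1+o(1))\frac{\sqrt K}{e\log K}\qquad(K\to\infty).$$

*Proof* If $y$ and $z$ are linearly dependent, the quotient in (13) is $\pm1$. Otherwise define $R_i>0$ and $\varphi_i\in(0,\pi)$ by

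$$R_i^2=\frac{A_i[z]}{A_i[y]},\qquad R_i\cos\varphi_i=\frac{z^TA_iy}{A_i[y]}.$$

The quotient in (13) is then

$$\frac{\mathsf E\,R_i\cos\varphi_i}{\exp(\mathsf E\log R_i)}. \tag{16}$$

On the plane spanned by $y$ and $z$,

$$A_i[ty+xz]/A_i[y]=(t+xR_i\cos\varphi_i)^2+x^2R_i^2\sin^2\varphi_i.$$

By (11), the scaled matrix of the $i$th and $j$th of these binary forms has condition number at most $K$ exactly when (15) holds with $u=|\log(R_i/R_j)|$, $\varphi=\varphi_i$ and $\psi=\varphi_j$.

Consider the convex hull of the points $(\log R_i,R_i\cos\varphi_i)$ in the plane. Move their mean vertically upward as far as possible within the hull. The point reached lies on a segment joining two of the given points, which may coincide. Hence there are $i,j$ and $p\in[0,1]$, with $R_i\ge R_j$, such that (16) is at most

$$\frac{pR_i\cos\varphi_i+(1-p)R_j\cos\varphi_j}{R_i^pR_j^{1-p}}.$$

This is the objective of (14) at a feasible point. So $\Gamma_f(y)\le\Gamma(K)$.

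For the reverse inequality we may assume $\Gamma(K)>1$. A maximizer in (14) then has $u>0$, and (15) forces $\sin\varphi\sin\psi>0$. The matrices

$$\begin{pmatrix}1&e^u\cos\varphi\\ e^u\cos\varphi&e^{2u}\end{pmatrix},\qquad\begin{pmatrix}1&\cos\psi\\ \cos\psi&1\end{pmatrix}$$

are positive definite, and by (11) and (15) their scaled matrix has condition number at most $K$. Take $l$ copies of the first and $m-l$ copies of the second, with $y=(1,0)^T$ and $z=(0,1)^T$. As $l/m\to p$, the quotient (16) tends to $\Gamma(K)$. This proves the first assertion. The second follows from it and Theorem 2.6.

For the asymptotic formula, note that $pe^{-pu}\le1/(eu)$ for $u>0$. Also, (15) implies $e^u\le2+2c_K\sin\varphi$, and hence $e^u\cos\varphi\le2+c_K$. So the objective in (14) is at most

$$1+\min\Big\{e^u,\ \frac{c_K+2}{eu}\Big\}.$$

Use the first entry when $e^u\le c_K/\log^2c_K$, and the second otherwise. This gives $\Gamma(K)\le(1+o(1))\,c_K/(e\log c_K)$. For large $K$, the choice

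$$\varphi=\pi/4,\qquad\psi=\pi/2,\qquad\cosh u=c_K/\sqrt2,\qquad p=1/u$$

is feasible and gives the matching lower bound. Since $c_K\sim\frac12\sqrt K$, the formula follows. □

We now recall Zhao's formula. For $\alpha_1=1$ and $\alpha_2,\dots,\alpha_m>0$, put $C_\alpha=\sum_{k=1}^mA_k/\alpha_k$. For $x\ne0$ consider the system

$$\alpha_i=\frac{A_i[C_\alpha^{-1}x]}{A_1[C_\alpha^{-1}x]}\qquad(i=2,\dots,m) \tag{17}$$

and the expression

$$F(x,\alpha)=(2m-1)\Big(\prod_{k=2}^m\alpha_k\Big)^{-\frac1{2m-1}}\Big(\frac{x^TC_\alpha^{-1}x}{2m}\Big)^{\frac m{2m-1}}.$$

Zhao proved that (17) always has a positive solution [8, Lemma 3.3]. He also proved that, when $f$ is convex, $f^*(x)=F(x,\alpha)$ for every positive solution [8, Theorem 3.6].

**Theorem 3.2** *Let $f\in\mathcal P(K)$ have $m$ factors, let $x\ne0$, and let $\alpha$ be any positive solution of (17). Then*

$$F(x,\alpha)\le f^*(x)\le\Gamma(K)^{\frac{2m}{2m-1}}F(x,\alpha).$$

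*For every $K\ge1$, the statement fails for some $f\in\mathcal P(K)$, $x$ and $\alpha$ if $\Gamma(K)$ is replaced by a smaller positive number.*

*Proof* Put $v=C_\alpha^{-1}x$. By (17),

$$\nabla f(v)=2f(v)\sum_{i=1}^m\frac{A_iv}{A_i[v]}=\frac{2f(v)}{A_1[v]}\,x.$$

So some positive multiple $y$ of $v$ satisfies $\nabla f(y)=x$ and $\alpha_i=A_i[y]/A_1[y]$. Conversely, given any $y\ne0$, these two equations define a pair $(x,\alpha)$ for which $C_\alpha^{-1}x$ is a positive multiple of $y$. That pair satisfies (17).

Write $q=q_{A_1}(y)$. Then $f(y)=q^m\prod_k\alpha_k$ and $x=(f(y)/q)\,C_\alpha y$. Euler's identity $x^Ty=2mf(y)$ gives $x^TC_\alpha^{-1}x=2mf(y)^2/q$. Hence

$$F(x,\alpha)=(2m-1)f(y).$$

By (13), the maximum of $x^Tz$ over $\{z:G(z)=t\}$ is $2m\,\Gamma_f(y)\,G(y)^{2m-1}t$. Therefore

$$f^*(x)=\max_{t\ge0}\big\{2m\,\Gamma_f(y)G(y)^{2m-1}t-t^{2m}\big\}=\Gamma_f(y)^{\frac{2m}{2m-1}}F(x,\alpha). \tag{18}$$

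Every $y\ne0$ arises in this way, so both assertions follow from Theorem 3.1. □

**Remark 3.3** When $f$ is convex, (18) is Theorem 3.6 of [8]. It also gives the converse: if $F(x,\alpha)=f^*(x)$ for every $x\ne0$ and every positive solution of (17), then $f$ is convex.

## 4 Conclusions

A bound $K$ on the condition numbers of the scaled matrices limits the nonconvexity of a product of positive definite quadratic forms, however large $K$ is. The largest possible index of the Hessian is $(K^{1/4}-\sqrt2)^2+O(1)$. The optimal constant in the gradient inequality is $\Gamma(K)$, and the same constant governs the error of Zhao's formula for the transform.

Both optimality statements concern the whole class $\mathcal P(K)$, in which $m$ and $n$ are free; we do not claim optimality for each prescribed $m$ and $n$. The constant $33$ has not been optimized. For $d\ge2$, the exact value of $K$ beyond which index $d$ becomes possible remains undetermined.
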